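\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Conical Stopping Regions in Mixed Zero-sum Stochastic Differential Games and the Obstacle Problem for Concave Bellman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one player of a mixed zero-sum game controls the volatility, the stopping region of the opponent is governed by an obstacle problem $H(D^2u)=1_{\{u>0\}}$, $u\ge0$, with $H$ concave. For convex $H$, the free boundary is known to be $C^1$ wherever the contact set is uniformly thick. We show that this fails for concave $H$ in every dimension $n\ge6$. We construct a uniformly elliptic minimum $H$ of linear operators with constant coefficients, and a homogeneous $C^{1,1}$ solution whose contact set is a non-convex quadratic cone. By varying $H$, the cone can be given any density in $(0,1)$. It is, at all times, the stopping region of a uniformly non-degenerate game, risk-neutral or risk-sensitive, with constant barriers and bounded Lipschitz payoffs. No such homogeneous solution exists if the controller has a least covariance matrix.
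\end{abstract}

\medskip
\textbf{AMS Classification subjects:} 35R35, 35J60, 60G40, 91A15, 93E20.

\section{Introduction}

The holder of a game option may exercise it at any time, and its writer may cancel it by paying a penalty \cite{Ki}. Each of them needs to know when to act, and this is described by a \emph{stopping region}: the set of states where the value of the contract equals the immediate payoff. If the volatility is uncertain, a cautious holder behaves as though the other party were choosing it. The contract then becomes a game of control and stopping.

Hamad\`ene, Rotenstein and Z\u{a}linescu \cite{HRZ} studied such mixed games for criteria which include the risk-sensitive payoff
\[
\E\exp\Big\{\int_0^{\sigma\wedge\tau}\varphi(X_s)\,ds+h\,1_{[\sigma\le\tau,\ \sigma<T]}+h'\,1_{[\tau<\sigma]}+g(X_T)1_{[\sigma=\tau=T]}\Big\}.
\]
Player I stops at $\sigma$ and maximizes, while Player II stops at $\tau$ and minimizes. Building on Buckdahn and Li \cite{BL}, they characterize the value functions by Isaacs equations with two obstacles. Here we ask what the stopping regions of these games look like.

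We take the simplest situation in which the volatility is controlled: the noise is non-degenerate and only Player II acts on it. Player I then faces a controller-and-stopper game, of the kind studied in \cite{KS,BH,NZ}. With constant barriers and a constant cost of waiting, the stationary equation near the stopping region of Player I is
\begin{equation}\label{OP}
u\ge0,\qquad H(D^2u)=1_{\{u>0\}},
\end{equation}
where
\begin{equation}\label{H}
H(M)=\min_{a\in B}\Tr(aM)
\end{equation}
and $B$ is a compact set of positive definite matrices. This operator is concave. The stopping region of Player II leads in the same way to the convex operator $-H(-M)$.

The convex case is well understood. For the Laplacian, Caffarelli \cite{C77,C98} proved that at a free boundary point either the contact set $\{u=0\}$ has density zero, or the free boundary is a $C^1$ hypersurface nearby. Lee \cite{Lee} extended this alternative to convex operators. Figalli and Shahgholian \cite{FS1,FS2} proved optimal regularity of the solution for convex and for concave operators, but their theorems on the free boundary assume convexity. Further developments are in \cite{IM,AK,SY,Glob}. Convexity of $H$ makes the second derivatives $\partial_{ee}u$ supersolutions of the linearized equation, which forces blow-ups to be convex. For concave $H$ the inequality is reversed. We have not found the concave case settled in the literature.

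We show that \emph{the alternative is false for concave operators when $n\ge6$}. For a suitable $B$, the contact set of a solution of (\ref{OP}) is
\[
\{(x,y)\in\R^3\times\R^3:\ |y|\ge|x|\}.
\]
So there is a real asymmetry between the two players. A uniformly thick stopping region has a $C^1$ boundary if it belongs to the controller, but it can have a vertex if it belongs to the opponent.

Singular solutions of $H(D^2u)=0$ are known for operators which are neither convex nor concave \cite{NV,NTV,Four}. For our operators the Evans--Krylov theorem excludes them, so the singularity below is due to the obstacle. From Nadirashvili and Vl\u{a}du\c{t} \cite{NV} we take the idea of choosing the function first and reading the operator off its Hessians. To obtain a concave operator, we must show that each Hessian minimizes some positive linear functional over all the others. We reduce this to a problem in the plane by means of a complex ratio, as in the Hopf map used by Lawson and Osserman \cite{LO}. We then use exponentials with a large parameter, as in Hopf's barrier. The essential point is that the solution is less symmetric than its contact set: it also depends on $x\cdot y$.

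Section 2 fixes the notation and recalls two known theorems. Section 3 describes the game and states the results. The results on (\ref{OP}) are proved in Section 4, and the games are constructed in Section 5.

\section{Preliminaries. Notations. Hypothesis}

We write $\mathbb S_n$ for the symmetric $n\times n$ matrices. We identify $\R^2$ with $\mathbb C$, so that $\eta=\eta_1+i\eta_2$. If $\alpha\in\mathbb S_2$ is non-negative, $\alpha\otimes I_p$ denotes the covariance of a vector $(X,Y)\in\R^p\times\R^p$ whose pairs $(X_j,Y_j)$ are independent with covariance $\alpha$. Our standing hypothesis is
\begin{equation}\tag{H1}\label{H1}
B\text{ is a non-empty compact set of positive definite matrices in }\mathbb S_n.
\end{equation}
The operator (\ref{H}) is then concave, positively homogeneous and uniformly elliptic.

\begin{definition}
A solution of (\ref{OP}) is a non-negative function $u\in C^{1,1}_{\rm loc}$ which satisfies the equation almost everywhere. Its contact set is $\{u=0\}$ and its free boundary is $\partial\{u>0\}$. It is a global solution if it is defined on $\R^n$, vanishes somewhere, and has a bounded Hessian.
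\end{definition}

An elliptic inequality which a $C^{1,1}$ function satisfies almost everywhere also holds in the viscosity sense \cite{Li}. A solution is therefore a viscosity solution of $\min\{u,1-H(D^2u)\}=0$.

We call the contact set \emph{uniformly thick} near $z_0$ if there is $c>0$ with the following property. For every free boundary point $z$ near $z_0$ and every small $r$, the part of the contact set within distance $r$ of $z$ contains a ball of radius $cr$. The next theorem is recalled only for comparison.

\begin{theorem}[\cite{FS1}; parabolic version in \cite{FS2}]\label{convex}
Let $H$ be convex and uniformly elliptic, with $H(0)=0$, and let $u$ solve (\ref{OP}). If the contact set is uniformly thick near a free boundary point, then the free boundary is a $C^1$ hypersurface near that point.
\end{theorem}

The following classical result is used in Section 4.5.

\begin{theorem}[\cite{C98,PSU}]\label{classical}
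Global solutions of $\Delta u=1_{\{u>0\}}$ are convex. Those which are homogeneous of degree two are either quadratic polynomials or of the form $\frac12(z\cdot e)_+^2$ with $|e|=1$.
\end{theorem}

\section{Main results}

\subsection{The setting of the problem}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. A control of Player II is a progressively measurable process $\beta$ with values in $B$. The state starts from $z\in\R^n$ at time $t$ and follows
\[
dX_s=(2\beta_s)^{1/2}\,dW_s,\qquad s\in[t,T].
\]
For the payoffs we assume
\begin{equation}\tag{H2}\label{H2}
\varphi,g\text{ are bounded and Lipschitz},\quad h<h'\text{ are constants},\quad h\le g\le h'.
\end{equation}
As in \cite{HRZ}, the cost of $\beta$ is $Y^{t,z;\beta}_t$, where $(Y,Z,K^+,K^-)$ solves the doubly reflected BSDE
\[
\begin{gathered}
Y_s=g(X_T)+\int_s^T\Big(\varphi(X_r)+\frac\lambda2|Z_r|^2\Big)dr+\int_s^Td(K^+_r-K^-_r)-\int_s^TZ_r\,dW_r,\\
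h\le Y\le h',\qquad\int_t^T(Y_s-h)\,dK^+_s=\int_t^T(h'-Y_s)\,dK^-_s=0,
\end{gathered}
\]
with $K^\pm$ continuous and non-decreasing. The game is risk-neutral for $\lambda=0$ and risk-sensitive for $\lambda=1$. Since Player I has no control, the lower and upper values of \cite{HRZ} are both equal to
\[
\mathcal W(t,z)=\operatorname*{essinf}_\beta Y^{t,z;\beta}_t .
\]
The stopping region of Player I is $\{\mathcal W=h\}$.

For integers $3\le p\le n/2$ and for $\gamma>0$, put
\[
\mathcal C_\gamma=\{(x,y,z')\in\R^p\times\R^p\times\R^{n-2p}:\ |y|\ge\gamma|x|\}.
\]
This cone is not convex, and its boundary is not a $C^1$ hypersurface at the origin. It is uniformly thick, because moving a point of $\mathcal C_\gamma$ so as to increase $|y|$ by $r/2$ puts it at distance at least $cr$ from the complement. As $\gamma$ varies, its density at the origin takes every value in $(0,1)$.

\subsection{Results}

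\begin{theorem}[Conical contact sets]\label{main}
Let $n\ge6$, $3\le p\le n/2$ and $\gamma>0$. There is a set $B$ satisfying (\ref{H1}) such that problem (\ref{OP}), with the concave operator (\ref{H}), has a global solution $u$ which is homogeneous of degree two, is smooth in $\{u>0\}$, and satisfies
\[
\{u=0\}=\mathcal C_\gamma .
\]
\end{theorem}

The function $u$ is its own blow-up at the origin. Thus convexity of blow-ups, Caffarelli's alternative and Theorem \ref{convex} all fail for concave operators when $n\ge6$. Since $u$ is a stationary solution of the parabolic problem, the parabolic version fails too.

\begin{theorem}[Conical stopping regions]\label{game}
Let $n,p,\gamma$ and $B$ be as in Theorem \ref{main}, and let $\lambda\in\{0,1\}$. There are data satisfying (\ref{H2}), with $\varphi<0$ on $\mathcal C_\gamma$, such that
\[
\{\mathcal W=h\}=[0,T]\times\mathcal C_\gamma .
\]
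For $\lambda=0$ one can take $\varphi=-1$ near the origin.
\end{theorem}

These examples need covariance matrices which are not comparable with one another, as the following simple complement shows.

\begin{proposition}[Least covariance]\label{least}
Let $n\ge1$, and let $B$ satisfy (\ref{H1}) and contain a matrix $a_0$ with $a_0\le a$ for all $a\in B$. Then every global solution of (\ref{OP})--(\ref{H}) solves $\Tr(a_0D^2u)=1_{\{u>0\}}$, and is therefore convex. If it is homogeneous of degree two, its contact set is a half-space, a linear subspace, or all of $\R^n$.
\end{proposition}

This applies in particular to Pucci's minimal operator.

\section{Proofs}

In Sections 4.1--4.3 we take $n=2p$ and $\gamma=1$. We look for a function $u$, supported in $\{|y|\le|x|\}$, with the following property. For every $z\ne0$ in this cone there is a positive definite matrix $a_z$ such that
\begin{equation}\label{goal}
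\Tr\big(a_zD^2u(\tilde z)\big)\ge\Tr\big(a_zD^2u(z)\big)>0\qquad\text{for all }\tilde z\neq0\text{ in the cone}.
\end{equation}
After normalization, the matrices $a_z$ will form the set $B$.

\subsection{Reduction to the plane}

For $x\ne0$ put
\[
s=\frac{x\cdot y}{|x|^2},\qquad l=\frac{|y|^2}{|x|^2},\qquad v(x,y)=|x|^2\,V(s,l),
\]
where $V$ is smooth. The cone $\{|y|\le|x|\}$ corresponds to the convex set $\mathcal D=\{s^2\le l\le1\}$.

We call $\eta\in\mathbb C$ a \emph{coordinate} of $(x,y)$ if there is an orthonormal pair $(e,e')$ in $\R^p$ with
\[
x=|x|\,e,\qquad y=|x|\,(\eta_1e+\eta_2e').
\]
Then $(s,l)=(\eta_1,|\eta|^2)$, and $\bar\eta$ is a coordinate too. A function of $(s,l)$ is regarded as a function of $\eta$ through this substitution. For $\zeta\in\mathbb C$ define
\begin{align*}
\Pi_\zeta(\eta)&=V+(\zeta_1-\eta_1)V_s+(|\zeta|^2-|\eta|^2)V_l,\\
L(\eta)&=V_{ss}+4\eta_1V_{sl}+4|\eta|^2V_{ll}.
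\end{align*}

\begin{definition}
A quadruple $(\theta,\varepsilon,m,\zeta)\in\R\times\R\times\mathbb C\times\mathbb C$ is admissible if
\begin{equation}\label{adm}
0<\theta\le\frac1{8p},\qquad\varepsilon>0,\qquad\zeta_2^2\ge8p\big(\theta|m-\zeta_1|^2+\varepsilon\big).
\end{equation}
Its associated function is
\[
J(\eta)=\Pi_\zeta(\eta)+L(\eta)\big(\theta|\eta-m|^2+\varepsilon\big).
\]
\end{definition}

\begin{lemma}\label{reduction}
To each admissible quadruple and each orthonormal pair $(e_1,e_2)$ in $\R^p$ one can associate, continuously, a positive definite $a\in\mathbb S_{2p}$ with the following properties. If $V$ is convex on $\mathcal D$ and $\tilde z$ has a coordinate $\eta$ with $|\eta|\le1$, then
\begin{equation}\label{lower}
\Tr\big(aD^2v(\tilde z)\big)\ge\min\{J(\eta),J(\bar\eta)\}.
\end{equation}
If $\eta$ is a coordinate of $\tilde z$ with respect to $(e_1,e_2)$, then $\Tr(aD^2v(\tilde z))=J(\eta)$.
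\end{lemma}

\begin{proof}
\emph{Step 1: the Hessian.} Since $D^2v$ is homogeneous of degree zero, take $\tilde z=(e,\eta_1e+\eta_2e')$. Define $O:\R^p\to\mathbb C$ by $OX=X\cdot e+iX\cdot e'$. For a direction $(X,Y)$ put $\omega=OY-\eta\,OX$. The derivatives of $s$ and $l$ in that direction are
\[
x\cdot Y+y\cdot X-2s\,x\cdot X=\re\omega,\qquad 2y\cdot Y-2l\,x\cdot X=2\re(\bar\eta\omega).
\]
Now $v$ is the function $(s_0,s_1,s_2)\mapsto s_0V(s_1/s_0,s_2/s_0)$ evaluated at $(|x|^2,x\cdot y,|y|^2)$. By the chain rule, its second derivative in the direction $(X,Y)$ is
\begin{equation}\label{hess}
2\big[(V-sV_s-lV_l)|X|^2+V_s\,X\cdot Y+V_l|Y|^2\big]+q(\omega),
\end{equation}
where $q(\omega)$ is the quadratic form $D^2V$ evaluated at $(\re\omega,2\re(\bar\eta\omega))$. The form $q$ on $\R^2$ depends only on $\eta$. It is non-negative, and its trace is $q(1)+q(i)=L(\eta)$.

\emph{Step 2: the matrix.} Put
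\[
A=\begin{pmatrix}1&\zeta_1\\ \zeta_1&|\zeta|^2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\theta&\theta m_1\\ \theta m_1&\theta|m|^2+\varepsilon\end{pmatrix},\qquad
\alpha=\frac{A-4\Gamma}{2(p-2)}.
\]
At a vector $(t_0,t_1)$, the form $A$ equals $(t_0+\zeta_1t_1)^2+\zeta_2^2t_1^2$, and the form $\Gamma$ equals
\[
\theta(t_0+m_1t_1)^2+(\theta m_2^2+\varepsilon)t_1^2\le2\theta(t_0+\zeta_1t_1)^2+2\big(\theta|m-\zeta_1|^2+\varepsilon\big)t_1^2 .
\]
By (\ref{adm}) we get $A\ge4p\,\Gamma$, and so $\alpha\ge2\Gamma>0$.

Complete $(e_1,e_2)$ to an orthonormal basis. Let $\omega_0,\omega_1$ be independent rotation-invariant complex Gaussian variables with $\E|\omega_0|^2=2\theta$ and $\E|\omega_1|^2=2\varepsilon$. Define a random vector $(X,Y)$ by
\[
X_1+iX_2=\omega_0,\qquad Y_1+iY_2=m\omega_0+\omega_1,
\]
and let the pairs $(X_j,Y_j)$, $j\ge3$, be further independent centered Gaussian vectors with covariance $\alpha$. Let $a$ be the covariance of $(X,Y)$. It is positive definite and depends continuously on the data.

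The number $\Tr(aD^2v(\tilde z))$ is the expectation of (\ref{hess}). The matrix formed by $\E|X|^2$, $\E X\cdot Y$ and $\E|Y|^2$ is $2\Gamma+(p-2)\alpha=A/2$. Hence
\begin{equation}\label{split}
\Tr\big(aD^2v(\tilde z)\big)=\Pi_\zeta(\eta)+\E\,q(OY-\eta\,OX).
\end{equation}

\emph{Step 3: pairs in the plane of $e_1,e_2$.} Let $C$ be the restriction of $O$ to this plane. It is a real $2\times2$ matrix of norm at most one, and it is orthogonal exactly when $e,e'$ lie in the plane. If $C$ is a rotation, then $OY-\eta\,OX$ is a unimodular multiple of $(m-\eta)\omega_0+\omega_1$. This variable is rotation-invariant, so
\[
\E\,q(OY-\eta\,OX)=L(\eta)\big(\theta|\eta-m|^2+\varepsilon\big).
\]
Then (\ref{split}) equals $J(\eta)$, which proves the last assertion. If $C$ is a reflection, the same computation gives $J(\bar\eta)$, since $\Pi_\zeta$ and $L$ are even in $\eta_2$.

\emph{Step 4: arbitrary pairs.} Let $a'$ be the covariance of $(X_1,X_2,Y_1,Y_2)$. Adding to it the corresponding covariance for $\bar m$ gives $2\Gamma\otimes I_2$. Therefore $a'\le2\Gamma\otimes I_2\le\alpha\otimes I_2$, and
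\[
a=\alpha\otimes I_p-b,
\]
where $b\ge0$ involves only these four coordinates. Let $(X^b,Y^b)\in\R^2\times\R^2$ be a centered vector with covariance $b$. The contribution of $\alpha\otimes I_p$ to the last term of (\ref{split}) does not depend on $(e,e')$. That term therefore has the form
\[
c(\eta)-\E\,q(CY^b-\eta\,CX^b).
\]
This is a concave function of $C$, because $q\ge0$. By the singular value decomposition, $C$ is a convex combination of orthogonal matrices. So (\ref{lower}) follows from Step 3.
\end{proof}

We now need a convex $V$ for which each point $\xi$ of the unit disc minimizes $J$, for some admissible quadruple depending on $\xi$. We shall specify $m$ and $\varepsilon$ through a vector $\mu\in\R^2$ and a number $E$, using
\begin{equation}\label{square}
\begin{gathered}
\theta|\eta-\xi|^2+\mu\cdot(\eta-\xi)+E=\theta|\eta-m|^2+\varepsilon,\\
m=\xi-\frac{\mu}{2\theta},\qquad\varepsilon=E-\frac{|\mu|^2}{4\theta}.
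\end{gathered}
\end{equation}
The term $\theta L|\eta-\xi|^2$ is what localizes the minimum. If $V$ depends only on $l$, then $L(0)=0$, and this term is too weak near $\{y=0\}$. That is why $V$ will depend on $s$ there.

\subsection{An anisotropic Gaussian}

For $0<\delta\le1/2$ let
\[
\psi_0=\tfrac12\big((1-\delta)s^2+\delta l\big)=\tfrac12(\eta_1^2+\delta\eta_2^2).
\]

\begin{lemma}\label{gauss}
Let $\theta=1/(128p)$. There are $\delta\in(0,1/2]$ and $C_0\ge2$ such that the following holds for $V=e^{\psi_0}$. Every $\xi\in\mathbb C$ minimizes $J$ over $\mathbb C$ for some admissible quadruple $(\theta,\varepsilon,m,\zeta)$ with
\begin{equation}\label{bounds}
1\le\varepsilon\le C_0,\quad|m-\xi|\le C_0,\quad|\zeta|\le C_0(1+|\xi|),\quad|J(\xi)|\le C_0 .
\end{equation}
\end{lemma}

\begin{proof}
Direct computation gives
\begin{align}
w(\eta):=\frac LV&=1-\delta+\eta_1^2+\delta^2\eta_2^2\ \ge\ \frac12,\label{w}\\
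\frac{\Pi_\zeta}V&=1+\frac\delta2|\zeta|^2+(1-\delta)\zeta_1\eta_1-\Big(1-\frac\delta2\Big)\eta_1^2-\frac\delta2\eta_2^2 .\label{Pi}
\end{align}
Put $E_0=5/\theta$ and write $\eta-\xi=(d_1,d_2)$. Throughout the proof, $\delta$ is small in terms of $p$ only, and $C_p$ denotes constants which depend only on $p$.

\medskip
\emph{Case 1: $\psi_0(\xi)\ge8E_0$.} Let
\[
E_1=E_0-1+\frac\delta2,\qquad E_2=\frac12-E_0\delta\in\Big[\frac14,\frac12\Big].
\]
In (\ref{square}) take $E=E_0$ and $\mu=(0,\mu_2)$, and choose
\[
\mu_2=\frac{2E_2\,\delta\,\xi_2}{w(\xi)},\qquad\zeta_1=-\frac{2E_1\xi_1}{1-\delta}.
\]
By (\ref{w}), $|\mu_2|\le w(\xi)^{-1/2}\le\sqrt2$. Hence $|m-\xi|\le1/\theta$ and $1\le\varepsilon\le E_0$. Also $|\zeta_1|\le4E_0|\xi_1|$. Define $\zeta_2>0$ by
\begin{equation}\label{zeta2}
\frac\delta2\zeta_2^2=E_1\xi_1^2+E_2\delta\xi_2^2-\frac\delta2\zeta_1^2-1-(1-\delta)E_0 .
\end{equation}
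For small $\delta$ the right-hand side is at least $\psi_0(\xi)/2-2E_0\ge\psi_0(\xi)/4$. So $\zeta_2$ is well defined, and
\[
\zeta_2^2\ge\frac{\psi_0(\xi)}{2\delta}\ge\frac{\xi_2^2}8+\frac{\xi_1^2}{8\delta}+\frac{2E_0}\delta .
\]
On the other hand, $8p\theta=1/16$ gives
\begin{equation}\label{need}
8p\big(\theta|m-\zeta_1|^2+\varepsilon\big)\le\frac{\xi_2^2}8+C_p(1+\xi_1^2).
\end{equation}
The quadruple is therefore admissible for small $\delta$.

From (\ref{w}), (\ref{Pi}) and (\ref{zeta2}) we obtain the identity
\begin{equation}\label{identity}
\frac{J(\eta)}{V(\eta)}=E_1d_1^2-E_2\delta d_2^2+\theta w(\eta)(d_1^2+d_2^2)+\mu_2d_2\big(w(\eta)-w(\xi)\big).
\end{equation}
To estimate the last term, note that
\[
|w(\eta)-w(\xi)|\le\big(\sqrt{w(\eta)}+\sqrt{w(\xi)}\big)\sqrt{d_1^2+\delta^2d_2^2}
\]
and
\[
|\mu_2|\big(\sqrt{w(\eta)}+\sqrt{w(\xi)}\big)\le\sqrt{2w(\eta)}+1\le3\sqrt{w(\eta)}.
\]
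By Young's inequality, that term is at most $\frac\theta2w(\eta)d_2^2+\frac9{2\theta}(d_1^2+\delta^2d_2^2)$ in absolute value. Consequently
\[
\frac{J(\eta)}{V(\eta)}\ge\Big(E_1-\frac9{2\theta}\Big)d_1^2+\Big(\frac\theta4-\frac\delta2-\frac{9\delta^2}{2\theta}\Big)d_2^2\ge0
\]
for small $\delta$. Since $J(\xi)=0$ by (\ref{identity}), $\xi$ is a minimizer.

\medskip
\emph{Case 2: $\psi_0(\xi)\le8E_0$.} Now $\xi_1^2\le16E_0$ and $\delta\xi_2^2\le16E_0$. Choose $\zeta$, with $\zeta_2>0$, by
\[
\zeta_1=-\xi_1-\frac{5\xi_1}{1+\xi_1^2},\qquad|\zeta|^2=\xi_2^2+\frac2\delta .
\]
Let $J^\circ=\Pi_\zeta+L\,(\theta|\eta-\xi|^2+2)$. In (\ref{square}) take $E=2$ and $\mu=-\nabla J^\circ(\xi)/L(\xi)$. Then
\[
J=J^\circ+L\,\mu\cdot(\eta-\xi),\qquad\nabla J(\xi)=0 .
\]
We claim that, for small $\delta$ and all such $\xi$, we have $|\mu|\le\theta$ and $\xi$ minimizes $J$.

Suppose this fails along a sequence of pairs $(\delta,\xi)$ with $\delta\to0$. We may assume that $\xi_1\to\xi_1^*$, and then $\zeta_1\to\zeta_1^*$. We use the variables $(\eta_1,d_2)$. Since $\delta\xi_2\to0$, formulas (\ref{w}) and (\ref{Pi}) show that, in $C^2_{\rm loc}$,
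\[
e^{-\delta\xi_2^2/2}L\to L_*:=(1+\eta_1^2)e^{\eta_1^2/2}
\]
and
\[
e^{-\delta\xi_2^2/2}J^\circ\to J_*:=j(\eta_1)+\theta L_*\big((\eta_1-\xi_1^*)^2+d_2^2\big),
\]
where $j(t)=e^{t^2/2}(4+\zeta_1^*t+t^2)$. We have
\[
j'(t)=(1+t^2)\,e^{t^2/2}\Big(\zeta_1^*+t+\frac{5t}{1+t^2}\Big).
\]
The last factor vanishes at $\xi_1^*$, and its derivative is at least $1-5/8>0$. So $J_*$ has a unique global minimum, at $(\xi_1^*,0)$, and its Hessian there is positive definite. In particular $\mu\to0$, and $e^{-\delta\xi_2^2/2}J$ also converges to $J_*$ in $C^2_{\rm loc}$.

These functions tend to $+\infty$ at infinity, uniformly along the tail of the sequence. Indeed, $e^{-\delta\xi_2^2/2}V\ge e^{-8E_0}$, and
\[
\frac JV\ge(1+\eta_1^2)\Big(\frac\theta4(d_1^2+d_2^2)-\delta d_2^2-C_p\Big).
\]
Hence their global minimizers converge to $(\xi_1^*,0)$. Far along the sequence the functions are strictly convex in a fixed disc about that point, and they have the critical point $(\xi_1,0)$ in this disc. This critical point is therefore the global minimizer. The contradiction proves the claim.

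It follows that $1\le\varepsilon\le2$ and $|m-\xi|\le1$. Thus (\ref{need}) holds, and the quadruple is admissible for small $\delta$, because $\zeta_2^2\ge\xi_2^2+2/\delta-C_p$. Finally, $J(\xi)=\Pi_\zeta(\xi)+2L(\xi)$ satisfies $|J(\xi)|\le C_p$.

\medskip
Fix $\delta$ small enough for both cases. Then (\ref{bounds}) holds with a constant $C_0$ depending on $p$ and $\delta$.
\end{proof}

\subsection{A profile on the unit disc}

We keep $\theta$, $\delta$ and $C_0$ from Lemma \ref{gauss}, and we remove the dependence on $s$ before $l$ reaches $1$. Let $\chi(l)$ be smooth, equal to $1$ for $l\le1/2$ and to $0$ for $l\ge3/4$. Let $k(l)$ be smooth, equal to $0$ for $l\le1/4$, with $k''>0$ for $l>1/4$. Put
\[
\psi(s,l)=\frac\delta2\,l+\frac{1-\delta}2\,\chi(l)^2s^2+Nk(l).
\]
The Hessian of $\psi$ is non-negative as soon as $Nk''\ge(1-\delta)(3\chi'^2-\chi\chi'')s^2$. Both $k'$ and $k''$ have positive lower bounds on $[1/2,3/4]$. We can therefore fix $N$ so large that
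\[
\psi\text{ is convex and }\psi_l\ge\delta/2\quad\text{on }\mathcal D .
\]
Note that $\psi\ge0$, $s\psi_s\ge0$, and $\psi=\psi_0$ for $|\eta|\le1/2$. If $\nabla$ denotes the gradient in $\eta$, then $\eta\cdot\nabla\psi=s\psi_s+2l\psi_l\ge\delta|\eta|^2$, so $|\nabla\psi|\ge\delta|\eta|$.

For $\kappa\ge1$ let
\[
V=e^{\kappa\psi}.
\]
This function is convex on $\mathcal D$, and $V\ge1$. For $l\ge3/4$ it depends only on $l$, and $V_{ll}>0$ there. Let $V_1$ and $V_1'$ be the values of $V$ and $V_l$ at $l=1$.

\begin{proposition}\label{disc}
For $\kappa$ large enough there is a compact set of admissible quadruples with the following property. Every $\xi$ with $|\xi|\le1$ minimizes $J$ over the closed unit disc for some quadruple in this set, and for that quadruple
\begin{equation}\label{positive}
J(\xi)-V_1+V_1'\big(1-|\zeta|^2\big)\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Below, $c$ and $C$ are positive constants independent of $\kappa$ and $\xi$. We have
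\begin{equation}\label{Lbig}
\frac LV=\kappa^2|\nabla\psi|^2+\kappa\big(\psi_{ss}+4s\psi_{sl}+4l\psi_{ll}\big)\ge\kappa^2\delta^2|\eta|^2,
\end{equation}
since the expression in parentheses is non-negative by convexity. Put $\rho=1/(4C_0)\le1/8$.

\medskip
\emph{Points with $|\xi|\le\rho$.} Apply Lemma \ref{gauss} at the point $\sqrt\kappa\,\xi$. It gives a quadruple $(\theta,\hat\varepsilon,\hat m,\hat\zeta)$, with associated function $\hat J$ for $e^{\psi_0}$. Take
\[
\varepsilon=\hat\varepsilon/\kappa,\qquad m=\hat m/\sqrt\kappa,\qquad\zeta=\hat\zeta/\sqrt\kappa .
\]
This scaling preserves (\ref{adm}). For large $\kappa$, (\ref{bounds}) gives $|m|\le1/4$ and $|\zeta|\le1/2$.

For $|\eta|\le1/2$ we have $J(\eta)=\hat J(\sqrt\kappa\,\eta)$. Hence $J(\eta)\ge J(\xi)$ there, and $|J(\xi)|\le C_0$. For $1/2\le|\eta|\le1$ we have $|\eta-m|\ge1/4$, so (\ref{Lbig}) gives, for large $\kappa$,
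\[
J(\eta)\ge V(\eta)\,(c\kappa^2-C\kappa)\ge C_0\ge J(\xi).
\]

\medskip
\emph{Points with $\rho\le|\xi|\le1$.} Take $\zeta=i\rho/2$, so that
\[
\frac{\Pi_\zeta}V=1-\kappa\Big(s\psi_s+\big(l-\tfrac14\rho^2\big)\psi_l\Big).
\]
This is at least $-C\kappa|\eta|^2$ on the disc, and at most $1-3\kappa\delta\rho^2/8$ at $\xi$. For $\eta\ne0$ put $R=\Pi_\zeta/L$. By (\ref{Lbig}), for large $\kappa$,
\[
\begin{gathered}
R(\xi)\le-\frac c\kappa,\qquad R\ge-\frac C\kappa\quad\text{for }0<|\eta|\le1,\\
|R|+|\nabla R|+|D^2R|\le\frac C\kappa\quad\text{for }\rho/2\le|\eta|\le1 .
\end{gathered}
\]
In (\ref{square}) replace $\theta$ by $\theta'=\rho^2/(128p)$, and take $\mu=-\nabla R(\xi)$ and $E=-R(\xi)$. Then $|m-\xi|\le C/\kappa$ and, for large $\kappa$, $c/(2\kappa)\le\varepsilon\le C/\kappa$. The quadruple $(\theta',\varepsilon,m,\zeta)$ is admissible, because
\[
8p\big(\theta'|m|^2+\varepsilon\big)\le\frac{\rho^2}{16}+\frac C\kappa\le\frac{\rho^2}4 .
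\]
For $\eta\ne0$ we have
\[
\frac{J(\eta)}{L(\eta)}=R(\eta)-R(\xi)-\nabla R(\xi)\cdot(\eta-\xi)+\theta'|\eta-\xi|^2 .
\]
If $|\eta-\xi|\le\rho/2$, Taylor's formula bounds this from below by $(\theta'-C/\kappa)|\eta-\xi|^2$. Otherwise it is at least $\theta'\rho^2/4-C/\kappa$. So for large $\kappa$ we have $J\ge0=J(\xi)$ on the disc, the point $\eta=0$ being covered by continuity.

\medskip
In both cases $|\zeta|\le1/2$ and $J(\xi)\ge-C_0$. Since $V_1'\ge\kappa\delta V_1/2$ and $V_1\ge1$, inequality (\ref{positive}) holds for large $\kappa$. All the quadruples used have first entry $\theta$ or $\theta'$, and satisfy $c/\kappa\le\varepsilon\le C/\kappa$, $|m|\le2$ and $|\zeta|\le1/2$. For fixed $\kappa$, the admissible quadruples with these properties form a compact set.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

First let $n=2p$ and $\gamma=1$. Fix $\kappa$ as in Proposition \ref{disc} and define
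\begin{equation}\label{u}
u(x,y)=
\begin{cases}
|x|^2\big(V(s,l)-V_1-V_1'(l-1)\big),&|y|<|x|,\\
0,&|y|\ge|x|.
\end{cases}
\end{equation}
Write $\Omega=\{|y|<|x|\}$.

The function $V-V_1-V_1'(l-1)$ is convex on $\mathcal D$ and vanishes, with its gradient, on $\{l=1\}$. It is therefore non-negative. It is positive for $3/4\le l<1$, and its zero set is convex, so it is positive for all $l<1$. Thus $\{u>0\}=\Omega$.

The function $u$ is homogeneous of degree two and smooth on $\overline\Omega\setminus\{0\}$, and $u$ and $Du$ vanish on $\partial\Omega$. Hence $Du$ is Lipschitz on $\R^{2p}$. On $\partial\Omega\setminus\{0\}$, the notation $D^2u$ will mean the limit from $\Omega$.

Let $z\in\overline\Omega\setminus\{0\}$, and let $\xi$ be a coordinate of $z$ with respect to a pair $(e_1,e_2)$. Take the quadruple given for $\xi$ by Proposition \ref{disc}, and let $a_z$ be the corresponding matrix of Lemma \ref{reduction}. In $\Omega$ we have
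\[
u=v-(V_1-V_1')|x|^2-V_1'|y|^2 .
\]
The random vector with covariance $a_z$ satisfies $\E|X|^2=1/2$ and $\E|Y|^2=|\zeta|^2/2$. Therefore
\[
\Tr\big(a_zD^2u(\tilde z)\big)=\Tr\big(a_zD^2v(\tilde z)\big)-V_1+V_1'\big(1-|\zeta|^2\big),\qquad\tilde z\in\overline\Omega\setminus\{0\}.
\]
By Lemma \ref{reduction} and Proposition \ref{disc}, the first term on the right is at least $J(\xi)$, with equality at $\tilde z=z$. Together with (\ref{positive}) this proves (\ref{goal}), with
\[
c_z:=\Tr\big(a_zD^2u(z)\big)\ge1 .
\]

The matrices $a_z$ lie in a compact set of positive definite matrices, since they depend continuously on data which range over a compact set. The numbers $c_z$ are bounded, since $D^2u$ is bounded. So the closure $B$ of
\[
\{a_z/c_z:\ z\in\overline\Omega\setminus\{0\}\}
\]
satisfies (\ref{H1}). For $\tilde z\in\Omega$ and $a\in B$, (\ref{goal}) gives $\Tr(aD^2u(\tilde z))\ge1$, with equality for $a=a_{\tilde z}/c_{\tilde z}$. Thus $H(D^2u)=1$ in $\Omega$. Outside $\overline\Omega$ we have $H(D^2u)=H(0)=0$. Hence $u$ is a global solution.

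For general $\gamma$, let $\Lambda(x,y)=(x,\gamma y)$. Replace $u$ by $u\circ\Lambda^{-1}$, and each $a\in B$ by $\Lambda a\Lambda$. For $n>2p$, let $u$ be independent of $z'$, and replace each $a$ by the block diagonal matrix with blocks $a$ and $I_{n-2p}$. \ \rule{0.5em}{0.5em}

\begin{remark}
The operator we construct is Lipschitz, and its ellipticity ratio is large. We do not claim that it is smooth, or that it is invariant under all rotations of $\R^n$. The construction gives no information for $n\le5$, because Lemma \ref{reduction} needs $p\ge3$.
\end{remark}

\subsection{Proof of Proposition \ref{least}}

We adapt the compactness argument used in \cite{PSU,FS1} to prove convexity of global solutions. After a linear change of variables, $a_0=I$. Then $H(M)\le\Tr M$ for all $M$, with equality if $M\ge0$. We may assume $u\not\equiv0$. In $\{u>0\}$ the function $u$ is $C^2$ by the Evans--Krylov theorem \cite{CC}, and $\Delta u\ge1$. It suffices to show that $m_*:=\sup_{\{u>0\}}\Delta u$ equals $1$.

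Choose points $z_j\in\{u>0\}$ with $\Delta u(z_j)\to m_*$, and let $r_j$ be their distances to the contact set. The functions $r_j^{-2}u(z_j+r_j\,\cdot)$ have uniformly bounded Hessians, and each vanishes with its gradient at a point of the unit sphere. A subsequence converges locally uniformly to a function $u_\infty\ge0$ which has a bounded Hessian and a zero on the unit sphere. On the open set
\[
G=\{|z|<1\}\cup\{u_\infty>0\}
\]
the convergence is in $C^2_{\rm loc}$, by the Evans--Krylov estimates. Thus $H(D^2u_\infty)=1$ and $\Delta u_\infty\le m_*=\Delta u_\infty(0)$ in $G$.

By concavity, the average $\bar u$ of the $2n$ translates $u_\infty(\cdot\pm te_i)$ satisfies $H(D^2\bar u)\ge1$ wherever they all solve the equation. Hence
\[
\max_{a\in B}\Tr\big(aD^2(\bar u-u_\infty)\big)\ge0 .
\]
Dividing by $t^2$ and letting $t\to0$, we see that $\Delta u_\infty$ is a viscosity subsolution of this uniformly elliptic equation in $G$. By the strong maximum principle \cite{CC}, $\Delta u_\infty=m_*$ on the component $G_0$ of $G$ which contains the origin.

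Both $u_\infty$ and $Du_\infty$ vanish on $\partial G_0$. The zeros of $u_\infty$ in $G_0$ form a null set, since $m_*>0$. So $u_\infty1_{G_0}/m_*$ is a global solution of the classical obstacle problem, and it is convex by Theorem \ref{classical}. Therefore
\[
1=H\big(D^2u_\infty(0)\big)=\Delta u_\infty(0)=m_* .
\]
The remaining assertions follow from Theorem \ref{classical}. \ \rule{0.5em}{0.5em}

\section{Applications}

We now return to the game. We use the following special case of the theorem of Buckdahn and Li \cite{BL}. Assume (\ref{H1}). Suppose that the barriers are distinct constants $\ell<\ell'$, that the terminal payoff is Lipschitz with values in $[\ell,\ell']$, and that the generator is a Lipschitz function $f(X_r,Y_r)$. Then the value is deterministic, and it is the unique bounded continuous viscosity solution, with the given terminal value, of
\begin{equation}\label{isaacs}
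\min\Big\{w-\ell,\ \max\big\{-\partial_tw-H(D^2w)-f(z,w),\ w-\ell'\big\}\Big\}=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{game}]
Let $u$ and $B$ be those constructed in Section 4.4. Put $r^2=|x|^2+|y|^2$. Let $\vartheta$ be a smooth positive function of $r$, equal to $1$ for $r\le1$ and to $e^{-r^2}$ for $r\ge2$. Define
\[
U=\vartheta u,\qquad
\phi=\begin{cases}H(D^2U)&\text{outside }\mathcal C_\gamma,\\ \vartheta&\text{on }\mathcal C_\gamma .\end{cases}
\]
The function $U$ is non-negative, bounded, Lipschitz and $C^{1,1}$, and $\{U=0\}=\mathcal C_\gamma$.

We check that $\phi$ is bounded and Lipschitz. It equals $1$ for $r\le1$. On $\partial\mathcal C_\gamma$ we have $u=0$ and $Du=0$. So, for $r>0$, the limit of $H(D^2U)$ from outside the cone is $H(\vartheta D^2u)=\vartheta$, and $\phi$ is continuous. For $r\ge1/2$, the second and third derivatives of $U$ are bounded outside the cone. A segment either lies in the quadric $\partial\mathcal C_\gamma$ or meets it at most twice. Since $H$ is Lipschitz, the claim follows.

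Outside $\mathcal C_\gamma$ we have $\phi-H(D^2U)=0$ classically. In the interior of $\mathcal C_\gamma$ we have $\phi-H(D^2U)=\vartheta>0$. Thus $\phi-H(D^2U)\ge0$ almost everywhere, and hence in the viscosity sense. It follows that, for every constant $M>\sup U$,
\begin{equation}\label{stationary}
\min\Big\{U,\ \max\big\{\phi-H(D^2U),\ U-M\big\}\Big\}=0
\end{equation}
in the viscosity sense on $\R^n$.

\medskip
\emph{The risk-neutral game.} Take
\[
\varphi=-\phi,\qquad g=U,\qquad h=0,\qquad h'=M .
\]
By (\ref{stationary}), $w(t,z)=U(z)$ solves (\ref{isaacs}) with $f=\varphi$ and barriers $0$ and $M$. Hence $\mathcal W(t,z)=U(z)$.

\medskip
\emph{The risk-sensitive game.} Take
\[
\varphi=-\frac{\phi}{1+U},\qquad g=\log(1+U),\qquad h=0,\qquad h'=\log(1+M).
\]
We use the exponential change of variable, as in \cite{HRZ}. By It\^o's formula, $Y$ solves the reflected BSDE with $\lambda=1$ if and only if $\tilde Y=e^Y$ solves the reflected BSDE with generator $\varphi(X_r)\tilde Y_r$, barriers $1$ and $1+M$, and terminal value $1+U(X_T)$. Truncating $\tilde Y_r$ at the barriers does not change the solution, and it makes this generator Lipschitz.

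Since $\varphi\,(1+U)=-\phi$, equation (\ref{stationary}) says that $w(t,z)=1+U(z)$ solves (\ref{isaacs}) for these data. Hence $e^{\mathcal W(t,z)}=1+U(z)$.

\medskip
In both games the data satisfy (\ref{H2}), $\varphi$ has the stated properties, and $\{\mathcal W=h\}=[0,T]\times\mathcal C_\gamma$.
\end{proof}

\begin{remark}
In the risk-neutral game, the barriers, the cost of waiting and the set of covariances are all constant near the vertex. The terminal payoff already vanishes exactly on the cone. This alone does not account for the singularity: for a convex operator, the parabolic theorem of \cite{FS2} excludes such a stopping region at times $t<T$, whatever the terminal payoff.
\end{remark}

\begin{remark}
We do not know whether Caffarelli's alternative holds for all concave operators in dimensions $3$, $4$ and $5$. Nor do we know whether it holds, in every dimension, for concave operators which depend only on the eigenvalues of the Hessian.
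\end{remark}

\end{document}
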